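# On the Number of Views in Augmentation Invariant Manifold Learning with High-Dimensional Nuisance

Claude

*Autonomous unpublished manuscript*

## Abstract

Augmentation invariant manifold learning places augmented data on an isometrically embedded product of a signal manifold and a nuisance manifold. Its downstream rate involves only the signal dimension $d_s$, but its guarantee calls for exponentially many samples and views in the nuisance dimension $d_v$. We determine how far this cost can be reduced. Let $\tau$ be the reach, let $\zeta>0$ bound the Ricci curvature of the nuisance manifold from below, and put $K=\lceil d_v/(\zeta\tau^2)\rceil$. When the nuisance manifold is known and the embedding is not, the worst-case number of views needed for classification is $\binom{d_v+K}{K}^{\Theta(1)}$, for all $d_v\ge2$ and all $K$ above an absolute constant. The lower bound comes from exactly isometric embeddings of a product of round spheres, on which noiseless views are almost independent of the signal. When the nuisance manifold is also unknown, polynomially many views suffice if and only if $K$ is bounded. In that regime we find the minimax downstream rate. With $n$ views per sample, the existing representation error, of order $n^{-1/(2d_s+2d_v+5)}$ or larger, improves to $(d_vn)^{-1/2}$. No polynomial amount of data improves this order.

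## 1 Introduction

### 1.1 Nuisance Dimension in Representation Learning

Self-supervised methods learn from several augmented views of each sample. Wang (2022) explains their benefit through a product manifold of dimension $d=d_s+d_v$, on which augmentation resamples a $d_v$-dimensional nuisance coordinate. His method averages a Gaussian kernel over views and takes the leading eigenvectors. With $m$ unlabeled samples, $n$ views and $s$ labels, his Theorem 4 bounds the excess risk of the $k$-nearest neighbor ($k$-NN) classifier by a multiple of

$$
\left(s^{-\frac1{2\alpha+d_s}}+\epsilon_{m,n}\right)^{\alpha(1+\beta)},\qquad 
\epsilon_{m,n}=\Big(\frac{\log m}{m}\Big)^{\frac1{4d+13}}+\Big(\frac{\log m}{n}\Big)^{\frac1{2d+5}}. \tag{1}
$$

Here $\alpha$ and $\beta$ are the smoothness and margin exponents, and the multiple depends on $d_v$. The sharpness of $\epsilon_{m,n}$ is left open there.

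The first term in (1) favors rich augmentations. The second penalizes them heavily, since halving it takes exponentially more data in $d_v$. Is this cost inherent in the model? If not, which feature of the augmentation determines the cost, and what accuracy can be reached once it is paid? These questions require bounds that are uniform in $d_v$, which this paper provides.

### 1.2 A Manifold Model with Growing Nuisance Dimension

Let $\mathcal N_s$ and $\mathcal N_v$ be closed connected Riemannian manifolds of dimensions $d_s\ge1$ and $d_v\ge2$. Let $\mathcal M=T(\mathcal N_s\times\mathcal N_v)\subset\mathbb R^D$, where $T$ is an unknown smooth isometric embedding and $D$ is arbitrary. A sample is

$$\mathbf X=\big(T(\phi,\psi_1),\dots,T(\phi,\psi_n)\big),$$

where $\phi\sim P_s$ and the $\psi_j$ are uniform on $\mathcal N_v$, all independent. Its label $Y\in\{-1,1\}$ satisfies $\mathbb P(Y=1\mid\mathbf X)=\gamma(\phi)$.

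We observe $m$ unlabeled samples, $s$ labeled samples and one test sample, for a total of

$$\Sigma=(m+s+1)n$$

views. As in Algorithm 1 of Wang (2022), a sample is encoded from its views. The excess risk of a prediction $\hat h$ for the test sample is $r(\hat h)=\mathbb E\big[|2\gamma(\phi)-1|\,\mathbf 1\{\hat h\ne h^*(\phi)\}\big]$, where $h^*$ is the Bayes rule. We choose the unit of length so that $\tau=1$.

**Assumption 1.** For a positive integer $K$ and a constant $\kappa\ge1$:

1. The reach of $\mathcal M$ is at least $1$.
2. The Ricci curvature of $\mathcal N_v$ is at least $\zeta=d_v/K$.
3. Each open ball of radius $u\le1$ in $\mathcal N_s$ has $P_s$-probability between $\kappa^{-1}u^{d_s}$ and $\kappa u^{d_s}$.

**Assumption 2.** For some $\alpha\in(0,1]$ and $\beta\ge0$, we have $|\gamma(\phi)-\gamma(\phi')|\le L\,d_{\mathcal N_s}(\phi,\phi')^\alpha$ and $P_s(0<|\gamma-1/2|\le t)\le C_0t^\beta$ for all $t>0$.

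Conditions of the same kind underlie (1), except that the Ricci bound is imposed there on all of $\mathcal M$. A model example of $\mathcal N_v$ is a sphere of radius about $\sqrt K$.

We fix $(d_s,\kappa,\alpha,\beta,L,C_0)$ and write $\mathcal P(d_v,K)$ for the class of models satisfying both assumptions. The subclass with a given nuisance manifold is $\mathcal P(\mathcal N_v,K)$. It describes a user who knows the parameter space of the augmentation, but neither $T$ nor the latent $\psi_j$. Unless stated otherwise, constants $c,C$ depend only on the fixed parameters, and never on $d_v$, $K$ or $D$.

### 1.3 A First Look at the Results

The cost of the nuisance is governed by

$$B=\binom{d_v+K}{K}.$$

Suppose $K$ exceeds an absolute constant. If $\mathcal N_v$ is known, a fixed power of $B$ views suffices. With a smaller fixed power, no method does appreciably better than guessing. The threshold can be far below the number of unit balls needed to cover one fiber $T(\{\phi\}\times\mathcal N_v)$.

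| Regime | Views needed | Covering number of a spherical fiber |
|---|---|---|
| $K$ large and fixed | $d_v^{\Theta(K)}$ | $\exp\Theta(d_v)$ |
| $K\asymp d_v^{a}$, $0<a<1$ | $\exp\Theta(d_v^a\log d_v)$ | $\exp\Theta(d_v\log d_v)$ |
| $K\asymp d_v$, that is, $\zeta\asymp1$ | $\exp\Theta(d_v)$ | $\exp\Theta(d_v\log d_v)$ |

Above the threshold, $\epsilon_{m,n}$ in (1) can be replaced by

$$\sigma=\sqrt{\frac{K}{d_vn}},$$

with a constant free of $d_v$. For fixed $K$, this holds with polynomially many views even when $\mathcal N_v$ is unknown, and it is then minimax optimal. In this regime, doubling the nuisance dimension improves the rate as much as doubling the number of views.

### 1.4 Contributions and Comparisons with Existing Works

1. **The cost of high-dimensional augmentation.** Wang (2023) proves optimal rates for separating manifolds when whole fibers are observed. Tahmasebi and Jegelka (2023) and Vigder et al. (2026) obtain rates in the quotient dimension for a known group action. Tahmasebi et al. (2026) show that, for a known action and feature space, a random subset of the group suffices. Here the fibers are seen only through finitely many views. To our knowledge, ours are the first matching bounds for this problem that are uniform in $d_v$.

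2. **Learning below the covering number.** The general bounds of Narayanan and Mitter (2010) and Fefferman et al. (2016) for fitting manifolds are exponential in the intrinsic dimension. Kiani et al. (2024) use positive Ricci curvature to cover a manifold of fixed dimension by samples. We cover the set of possible fiber distributions instead. This combines low-degree approximation, as in Linial et al. (1993), with the test functions of Yatracos (1985). Related ideas for generative models appear in Bai et al. (2019) and Chen et al. (2022).

3. **Lower bounds under exact isometry.** Noiseless observations are very informative, and a generic perturbation of $T$ destroys the product metric. As in do Carmo and Wallach (1971), we use the fact that isometry is a linear condition on the Gram kernel. We put Gaussian randomness in the directions that this condition leaves free, and show that it hides the signal.

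## 2 Learning Representations without Covering the Fibers

### 2.1 Generators of the Nuisance Manifold

Fix $\epsilon=1/5000$. A **generator** of size $Q$ for $\mathcal N_v$ is the law of a random vector $U\in\mathbb R^Q$ with two properties. First, $\mathbb EUU^\top=I$. Second, $U$ can be coupled with a uniform $\psi\in\mathcal N_v$ so that

$$\min_{A}\ \mathbb E\|F(\psi)-AU\|^2\le\epsilon^2$$

for every smooth 1-Lipschitz map $F$ from $\mathcal N_v$ into a Euclidean space. The minimizing matrix is $A=\mathbb E F(\psi)U^\top$. Our method uses only the law of $U$.

**Theorem 1.** *Suppose Assumption 1 holds.*

*(a) The normalized Laplace eigenfunctions of $\mathcal N_v$ with eigenvalue at most $d_v/\epsilon^2$ form a generator of size $Q\le B^{3/\epsilon^2}$.*

*(b) There is a law depending only on $(d_v,K)$ that is a generator for every such $\mathcal N_v$. Its size is $Q\le d_v^{A_0}$, where $A_0$ depends only on $K$.*

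Part (b) rests on showing that the uniform law on $\mathcal N_v$ is close to a Lipschitz image of a Gaussian vector, with constants free of $d_v$. Milman (2018) discusses exact transport maps of this kind. An approximate map is enough here.

### 2.2 Selecting Invariant Features

For $f:\mathbb R^D\to\mathbb R$, write $f(\mathbf X)$ for its average over the views in $\mathbf X$, and $\bar f(\phi)=\mathbb Ef(T(\phi,\psi))$. Positive curvature makes $f(\mathbf X)$ concentrate around $\bar f(\phi)$ for every Lipschitz $f$. The difficulty is to find functions whose fiber means distinguish different signals.

Let $\delta\in(0,1]$ be a failure probability, and put

$$\Delta=\kappa2^{d_s}+\pi\sqrt K,\quad M=\lceil Q\Delta^2/\epsilon^2\rceil,\quad n_0=\min(n,M),\quad m_0=\lceil C_1(M/n_0)\log(2/\delta)\rceil .$$

The constant $C_1$ and the output dimension $N$ depend only on $(d_s,\kappa)$ and are chosen in the proof. We write $W_1$ for the Wasserstein distance.

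**Algorithm 1.**

- **Step 1.** Take one view of the first unlabeled sample as the origin, and discard that sample. Let $V$ be the span of the first $n_0$ views of the next $m_0$ samples.
- **Step 2.** Take a maximal $\epsilon$-separated set $\mathcal A$, in Frobenius norm, of the $D\times Q$ matrices with columns in $V$ and norm at most $\Delta$. For each $A,A'\in\mathcal A$, choose a 1-Lipschitz function attaining the $W_1$ distance between the laws of $AU$ and $A'U$. Call this collection $\mathcal F$.
- **Step 3.** Split the remaining unlabeled samples into disjoint pairs $(\mathbf X,\mathbf X')$. Choose $(f_1,\dots,f_N)\in\mathcal F^N$ maximizing the average of $\max_l|f_l(\mathbf X)-f_l(\mathbf X')|$.
- **Step 4.** Form the Moreau envelopes $g_l(x)=\min_y\{f_l(y)+4\|x-y\|^2\}$. Output $\hat\Theta(\mathbf X)=(g_1(\mathbf X),\dots,g_N(\mathbf X))$.

### 2.3 Convergence Analysis

Write $\bar\Theta=(\bar g_1,\dots,\bar g_N)$.

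**Theorem 2.** *Suppose Assumption 1 holds, a generator of size $Q$ is given, and*

$$m\ge C\log(2/\delta),\qquad mn\ge CQ^2K^3\log(2/\delta). \tag{2}$$

*If also $n\ge CK/d_v$, then with probability at least $1-\delta$,*

$$\tfrac14\min\{d_{\mathcal N_s}(\phi,\phi'),\tfrac14\}\le\|\bar\Theta(\phi)-\bar\Theta(\phi')\|_\infty\le d_{\mathcal N_s}(\phi,\phi')\quad\text{for all }\phi,\phi'. \tag{3}$$

*Given the encoder, a new sample with signal $\phi$ satisfies*

$$\mathbb P\big(\|\hat\Theta(\mathbf X)-\bar\Theta(\phi)\|_\infty>u\mid\phi\big)\le2Ne^{-u^2/(2\sigma^2)}. \tag{4}$$

The fibers are approximated only to the fixed accuracy $\epsilon$, yet Step 4 makes (3) hold at arbitrarily small distances. For this reason the exponent in (2) does not grow with the desired downstream accuracy.

## 3 Benefits for Downstream Analysis

Let $\hat h$ be the $k$-NN classifier built on $\hat\Theta$ in the maximum norm, with distance ties broken by index.

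**Theorem 3.** *Suppose Assumptions 1 and 2 and condition (2) hold. Put $\rho=s^{-1/(2\alpha+d_s)}+\sigma$ and $k=\min\{s,\lceil s\rho^{d_s}\rceil\}$. Then*

$$r(\hat h)\le C\left(s^{-\frac1{2\alpha+d_s}}+\sqrt{\frac K{d_vn}}\right)^{\alpha(1+\beta)}+\delta .$$

Once (2) holds with a small enough $\delta$, the rate for a known representation is reached with $n\gtrsim(K/d_v)\,s^{2/(2\alpha+d_s)}$ views. The bound (1) asks for $n\gtrsim s^{(2d+5)/(2\alpha+d_s)}\log m$.

The gain does not come from local neighborhoods. Polynomially many uniform points on a high-dimensional sphere of radius $\sqrt K$ are, with high probability, more than $\sqrt K$ apart. Theorem 3 therefore applies even when no two observed views are close.

## 4 Limits on Any Method

In this section we assume $\alpha\beta\le1$, which allows $\gamma$ to cross $1/2$. We also take $\kappa$ and $C_0$ sufficiently large in terms of $(d_s,\alpha,\beta,L)$.

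### 4.1 Few Views

**Theorem 4.** *There are absolute constants $c_*,K_*>0$ with the following property. For every $d_v\ge2$ and $K\ge K_*$, there are fixed round spheres $\mathcal N_s,\mathcal N_v$ and a random embedding $T$ that always satisfies Assumption 1 with uniform $P_s$. If $\Sigma\le B^{c_*}$, then the joint law of all views, conditional on all signals, is within total variation $1/100$ of a law that does not depend on the signals. In particular,*

$$\inf_{\hat h}\sup_{\mathcal P(\mathcal N_v,K)}r(\hat h)\ge r_*,$$

*where $r_*>0$ depends only on $(d_s,\alpha,L)$.*

The bound holds even for a learner who knows both factors, the function $\gamma$ and the signals of all training samples. If $d_s\ge2$ and $\zeta$ is a small constant, the example has Ricci curvature at least $\zeta$ on all of $\mathcal M$. An exponential cost in $d_v$ is then unavoidable under the original curvature condition as well.

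### 4.2 Polynomially Many Views

The term $\sigma$ does not decrease with $m$. The next theorem shows that its order cannot be reduced with a polynomial budget.

**Theorem 5.** *Let $K\ge256$ and $A\ge1$. If $d_v$ is sufficiently large in terms of $A$, and $\Sigma\le d_v^A$, then*

$$\inf_{\hat h}\sup_{\mathcal P(d_v,K)}r(\hat h)\ge c_A\left(s^{-\frac1{2\alpha+d_s}}+\frac1{\sqrt{d_vn}}\right)^{\alpha(1+\beta)},$$

*where $c_A>0$ depends only on $A$ and the fixed parameters.*

To combine the bounds, let $\Sigma^*(\mathcal P)$ be the least total number of views, over all $(m,n,s)$, with which some classifier has excess risk at most $r_*/2$ throughout $\mathcal P$.

**Corollary 1.**

*(a) There is an absolute constant $C_*$ such that, for all $d_v\ge2$ and $K\ge K_*$,*

$$B^{c_*}\le\sup_{\mathcal N_v}\Sigma^*(\mathcal P(\mathcal N_v,K))\le CB^{C_*}.$$

*(b) As $d_v\to\infty$ with $K=K(d_v)$, the quantity $\Sigma^*(\mathcal P(d_v,K))$ is bounded by a polynomial in $d_v$ if and only if $K$ is bounded.*

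*(c) Fix $K\ge256$ and $A>2A_0+1$. If $d_v$ is large, $m\ge C\log(2s)$ and $d_v^{2A_0+1}\le mn\le\Sigma\le d_v^A$, then*

$$\inf_{\hat h}\sup_{\mathcal P(d_v,K)}r(\hat h)\asymp\left(s^{-\frac1{2\alpha+d_s}}+\frac1{\sqrt{d_vn}}\right)^{\alpha(1+\beta)},$$

*with constants that may depend on $K$ and $A$.*

## 5 Concluding Remarks

In the product model, the worst-case number of views is determined, up to a power, by $d_v$ and the ratio $d_v/(\zeta\tau^2)$. When this ratio is bounded, a larger nuisance dimension raises the cost of pre-training polynomially and makes the resulting representation more accurate.

Three limitations remain. First, the results are statistical: Algorithm 1 is an exhaustive search, and the absolute constants are far from optimal. Second, for unknown $\mathcal N_v$, our exponent $A_0$ grows much faster than the lower bound of order $K$. We match the exponent up to a constant factor only when $\mathcal N_v$ is known.

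Third, the examples have large ambient dimension. A random projection of the example in Theorem 4 to $O(d_v\log K)$ coordinates nearly preserves all distances (Eftekhari and Wakin, 2015) and cannot add information. The projected model is only approximately isometric, however, and we leave open the existence of exactly isometric examples in that dimension.

---

# Supplement

We write $p=d_v$, $B_j=\binom{p+j}{j}$, and $S^p$ for the unit sphere in $\mathbb R^{p+1}$. Matrix norms are operator norms unless marked $F$. The technical lemmas are in Section S2.7.

## S1 Facts from Geometry and Probability

**(F1)** A closed submanifold has reach at least $\tau$ if and only if, for all its points $x,y$, the vector $y-x$ is within $\|y-x\|^2/(2\tau)$ of the tangent space at $x$ (Federer, 1959, Theorem 4.18).

Taylor's formula gives the following consequence. Suppose a smooth map $T$ on a closed connected Riemannian manifold has second derivative at most $a_1$ along unit-speed geodesics, and $d(z,z')\le a_2\|T(z)-T(z')\|$. Then $T$ is an embedding whose image has reach at least $1/(a_1a_2^2)$.

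**(F2)** If the reach is at least 1, the second fundamental form satisfies $\|\mathrm{II}(u,v)\|\le\|u\|\|v\|$ (Niyogi et al., 2008, Proposition 6.1). Moreover (Boissonnat et al., 2019, Theorem 1),

$$\|x-y\|\ge2\sin\big(\min\{d_{\mathcal M}(x,y),\pi\}/2\big).$$

Both bounds pass to a fiber, which is totally geodesic and has the same intrinsic distances as $\mathcal M$. Hence the curvature tensor and tangent projections of a fiber satisfy

$$\|R(u,v)\|\le2\|u\|\|v\|,\qquad \|P_x-P_y\|\le\min\{1,d(x,y)\}\le2\|x-y\|.$$

**(F3)** A closed connected $p$-manifold with Ricci curvature at least $\zeta=p/K$ has the following properties.

- Its diameter is at most $\pi\sqrt K$ (Myers' theorem).
- Every 1-Lipschitz $f$ satisfies $\mathbb Ee^{\lambda(f-\mathbb Ef)}\le e^{\lambda^2/(2\zeta)}$ under the uniform law (Ledoux, 2001).
- Its heat trace is at most that of the round $p$-sphere with Ricci curvature $\zeta$ (Bérard and Gallot; see Milman, 2018, Section 1.5).
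- Brownian motion run for time $t$ contracts the intrinsic $W_1$ distance by $e^{-\zeta t/2}$ (von Renesse and Sturm, 2005).

**(F4)** By Pinsker's inequality, the total variation distance from $N(0,I)$ to $N(v,I)$ is at most $\|v\|/2$. The distance to $N(0,S)$ is at most $\|S-I\|_F$ when this norm is at most $1/2$. A $q\times q$ standard Gaussian matrix has norm at most $4\sqrt q$ with probability at least $1-e^{-2q}$.

Finally, Assumption 1.3 and a packing argument show that $\mathcal N_s$ has a $u$-net with at most $\kappa(2/u)^{d_s}$ points for $u\le1$, and diameter at most $\kappa2^{d_s}$. Thus $\operatorname{diam}\mathcal M\le\Delta$.

## S2 Proof

### S2.1 Proof of Theorem 1

**Part (a).** A smooth 1-Lipschitz $F$ has Dirichlet energy at most $p$. Its component on eigenvalues above $p/\epsilon^2$ therefore has squared norm at most $\epsilon^2$.

It remains to count eigenvalues. The comparison sphere has eigenvalues $\zeta j(j+p-1)/(p-1)\ge\zeta j$, with multiplicities at most $B_j$. Choose $t$ so that $x=e^{-t\zeta}=K/(K+p)$. By (F3),

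$$Q\le e^{tp/\epsilon^2}\sum_{j\ge0}B_jx^j=x^{-K/\epsilon^2}(1-x)^{-p-1}\le\big[x^{-K}(1-x)^{-p}\big]^{1/\epsilon^2}.$$

Since $K$ is a mode of the binomial law with parameters $(K+p,x)$, we have $Bx^K(1-x)^p\ge1/(K+p+1)\ge B^{-2}$. Hence $Q\le B^{3/\epsilon^2}$.

**Part (b).** Identify $\mathcal N_v$ with one fiber. We use a geodesic random walk (Jørgensen, 1975) and prove estimates free of $p$. In this part, $C$ is an absolute constant.

*Step 1: the walk is a Lipschitz function of its increments.* Fix $\rho\in(0,1)$, an integer $J$, a point $x_0$ and an orthonormal frame $E_0:\mathbb R^p\to T_{x_0}\mathcal N_v$. Let $\xi_1,\dots,\xi_J$ be independent $N(0,I_p/p)$ vectors, and let $w_j$ be the projection of $\rho\xi_j$ onto the unit ball. Put $x_j=\exp_{x_{j-1}}(E_{j-1}w_j)$, and obtain $E_j$ by parallel transport along this geodesic. By rotation invariance, $(x_j)$ is a Markov chain. Set $\Psi(\xi)=x_J$.

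Traverse each step in unit time, and vary the $w_j$ in directions $\dot w_j$. Let $v$ be the variation of the path and $\Omega$ the covariant variation of the frame. During step $j$,

$$\nabla_tv=\Omega w_j+E\dot w_j,\qquad\nabla_t\Omega=R(Ew_j,v)E .$$

By (F2), $y=\|v\|+\|\Omega\|$ satisfies $y'\le2y+\|\dot w_j\|$, with $y(0)=0$. Gronwall's inequality shows that $\Psi$ is $e^{2J}$-Lipschitz.

*Step 2: one step is close to Brownian motion.* Fix a point $x$ with frame $E$, and put $t_0=\rho^2/p$. Brownian motion from $x$ solves

$$dX=P_X\,d\omega+\tfrac12H(X)\,dt,$$

where $\omega$ is Brownian motion in $\mathbb R^D$ and $H=\operatorname{tr}\mathrm{II}$ (Hsu, 2002, Chapter 3). The vector $H$ is normal and $\|H\|\le p$. The martingale part has total quadratic variation $pt$, so $\mathbb E\|X_t-x\|^4\le C\rho^4$ for $t\le t_0$.

By polar decomposition, choose measurable orthonormal frames $E(y)$ such that $E^\top E(y)$ is symmetric and positive semidefinite. Its eigenvalues are the cosines of the principal angles between the two tangent spaces. Therefore

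$$\|E^\top E(y)-I\|\le\|P_x-P_y\|^2\le4\|x-y\|^2,\qquad\|E^\top H(y)\|\le2p\|x-y\|.$$

The process $\tilde\omega_t=\int_0^tE(X)^\top d\omega$ is a Brownian motion in $\mathbb R^p$, and

$$E^\top(X_{t_0}-x)-\tilde\omega_{t_0}=\int_0^{t_0}\big(E^\top E(X)-I\big)d\tilde\omega+\frac12\int_0^{t_0}E^\top H(X)\,dt .$$

The $L^2$ norm of the right side is at most $C(t_0p\rho^4)^{1/2}+Ct_0p\rho\le C\rho^3$.

Let $Y$ be one step of the walk from $x$, driven by $\tilde\omega_{t_0}\sim N(0,\rho^2I/p)$. Outside an event of probability $C\rho^4$, both $\|\tilde\omega_{t_0}\|$ and $\|X_{t_0}-x\|$ are at most $1/10$. Suppose this holds.

A unit-speed geodesic $c$ from $x$ has $\|E^\top c''(t)\|\le t$. Thus $\|E^\top(Y-x)-\tilde\omega_{t_0}\|\le\|\tilde\omega_{t_0}\|^3$. For $z=X_{t_0}-Y$ we have $\|z\|\le1/5$, and (F2) gives

$$\|(I-P_x)z\|\le\tfrac12d(X_{t_0},Y)^2+\|P_x-P_Y\|\|z\|\le\tfrac12\|z\|.$$

It follows that $d(X_{t_0},Y)\le4\|E^\top z\|$. Using the diameter bound on the exceptional event, we obtain

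$$\mathbb E\,d(X_{t_0},Y)\le C\sqrt K\rho^3 .$$

*Step 3: finishing the proof.* Telescoping with the contraction in (F3), the $W_1$ distance from the law of $x_J$ to the uniform law is at most

$$CJ\sqrt K\rho^3+\pi\sqrt Ke^{-J\rho^2/(2K)}.$$

With $J=\lceil\rho^{-5/2}\rceil$, this tends to zero as $\rho\to0$, uniformly in $p$. The diameter is bounded in terms of $K$. Hence some $\rho=\rho(K)$ admits a coupling with $\mathbb E\,d(\Psi(\xi),\psi)^2\le\epsilon^2/4$.

As a function of the standard Gaussian vector $\sqrt p\,\xi\in\mathbb R^{Jp}$, the map $F\circ\Psi$ has Dirichlet energy at most $Jp\cdot e^{4J}/p=Je^{4J}$. Truncating its Hermite expansion at degree $q=\lceil4Je^{4J}/\epsilon^2\rceil$ leaves squared error at most $\epsilon^2/4$. The normalized Hermite polynomials of degree at most $q$ therefore form a generator. Their number is at most $(Jp+1)^q\le p^{A_0}$. ∎

### S2.2 Proof of Theorem 2

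Each $g_l$ is 1-Lipschitz. This gives the upper bound in (3), and (F3) gives (4). It remains to prove the lower bound in (3). Condition on the first sample, so that every point of $\mathcal M$ has norm at most $\Delta$. By (2), $m_0\le m/4$.

**Step 1: $\mathcal F$ separates the fibers.** Let $A_\phi=\mathbb E\,T(\phi,\psi)U^\top$. Bessel's inequality gives $\|A_\phi\|_F\le\Delta$ and $\|A_\phi-A_{\phi'}\|_F\le d_{\mathcal N_s}(\phi,\phi')$.

Fix a point $\phi_0$ of an $\epsilon$-net of $\mathcal N_s$. With probability at least $1-e^{-cm_0}$, at least $cm_0$ of the samples used to form $V$ have signals within $\epsilon$ of $\phi_0$. Their views then contain $\lfloor cC_1\log(2/\delta)\rfloor$ disjoint blocks of size $M$.

Condition on the signals. For the analysis only, attach to each view $X_j$ a vector $U_j$ drawn from the generator coupling. For each block, $\hat A=M^{-1}\sum_jX_jU_j^\top$ has columns in $V$ and satisfies

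$$\|\mathbb E\hat A-A_{\phi_0}\|_F\le\epsilon,\qquad\mathbb E\|\hat A-\mathbb E\hat A\|_F^2\le\Delta^2Q/M\le\epsilon^2 .$$

Each block independently achieves $\|\hat A-A_{\phi_0}\|_F\le3\epsilon$ with probability at least $3/4$. For large $C_1$, every net point has such a block with probability at least $1-\delta/3$.

On this event, every $A_\phi$ is within $4\epsilon$ of its projection onto $V$, and hence within $5\epsilon$ of some $A\in\mathcal A$. The law $\mu_\phi$ of $T(\phi,\psi)$ is then within $6\epsilon$ in $W_1$ of the law of $AU$. Applying the function chosen for the two approximating laws yields

$$D_{\mathcal F}(\phi,\phi'):=\max_{f\in\mathcal F}|\bar f(\phi)-\bar f(\phi')|\ge W_1(\mu_\phi,\mu_{\phi'})-24\epsilon. \tag{S1}$$

The volume bound for separated sets gives

$$\log|\mathcal F|\le2Qm_0n_0\log(3\Delta/\epsilon)\le CQ^2K^2\log(2/\delta). \tag{S2}$$

**Step 2: the selected functions separate the fibers.** Condition on $\mathcal F$. For $\mathbf f\in\mathcal F^N$, define $D_{\mathbf f}$ as in (S1), using only the entries of $\mathbf f$. The gap $D_{\mathcal F}-D_{\mathbf f}$ is nonnegative and 2-Lipschitz in each argument. Put

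$$\eta=\frac{\epsilon}{20\kappa^2}\Big(\frac\epsilon8\Big)^{2d_s},\qquad N=\lceil\kappa(2/\eta)^{d_s}\rceil^2 .$$

Choosing a maximizer in (S1) for each pair of points in an $\eta$-net gives a tuple whose gap is at most $4\eta$ everywhere.

We claim that, with probability at least $1-2\delta/3$, the selection criterion is within $2\eta$ of $\mathbb ED_{\mathbf f}(\phi,\phi')$ for every $\mathbf f$. Let $m_1\ge m/4$ be the number of pairs, and let $e_i=\max_l|f_l(\mathbf X_i)-\bar f_l(\phi_i)|$. By (F3), $\mathbb Ee^{\lambda e_i}\le2Ne^{\lambda^2\sigma^2/2}$. Thus

$$\mathbb P\Big(\frac1{m_1}\sum_{i=1}^{2m_1}e_i>\eta\Big)\le\big(2Ne^{-\eta^2/(8\sigma^2)}\big)^{2m_1}\le e^{-m_1\eta^2/(8\sigma^2)},$$

where the last step uses $n\ge CK/p$. By (2) and (S2), a union bound over $\mathcal F^N$ gives failure probability at most $\delta/3$.

Next, all the $D_{\mathbf f}$ are bounded by a constant and are 1-Lipschitz in each argument. Partition $\mathcal N_s$ into a bounded number of cells of diameter at most $\eta/8$. Hoeffding's inequality for the frequencies of pairs of cells shows that the empirical means of all the $D_{\mathbf f}$ are within $\eta$ of their expectations, except with probability $Ce^{-cm}\le\delta/3$. This proves the claim.

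The selected tuple therefore has mean gap at most $8\eta$. If its gap exceeded $\epsilon$ somewhere, it would exceed $\epsilon/2$ on a product of two balls of radius $\epsilon/8$. Its mean would then be at least $10\eta$, a contradiction. Since $25\epsilon=1/200$, (S1) and (F2) give

$$\max_l|\bar f_l(\phi)-\bar f_l(\phi')|\ge2\sin\big(\min\{d_{\mathcal N_s}(\phi,\phi'),\pi\}/2\big)-\frac1{200}. \tag{S3}$$

**Step 3: passage to small distances.** Let $\phi(t)$, $|t|\le1/4$, be any unit-speed geodesic. Each curve $c_\psi(t)=T(\phi(t),\psi)$ has unit speed and $\|c_\psi''\|\le1$. Its endpoints, and hence those of $\phi(t)$, are at distance at least $2\sin(1/4)\ge1/2-1/192$.

By (S3), after possibly reversing time, some $l$ satisfies

$$\bar f_l(\phi(\tfrac14))-\bar f_l(\phi(-\tfrac14))\ge\frac12-\frac1{96}-\frac1{200}.$$

Apply Lemma 3 to each $c_\psi$ and average over $\psi$. On $[-1/8,1/8]$, the function $\bar g_l(\phi(t))$ increases at rate at least

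$$\frac12-\frac1{512}-16\Big(\frac1{96}+\frac1{200}\Big)>\frac14 .$$

Every minimizing geodesic of length at most $1/4$ extends to such a curve, with the same midpoint. This proves (3) for distances up to $1/4$.

For larger distances, combine (S3) with $f_l-1/16\le g_l\le f_l$. The result is a lower bound of $2\sin(1/8)-1/200-1/16>1/16$. ∎

### S2.3 Proof of Theorem 3

The bound is trivial unless $\rho$ is below a small constant. We may therefore assume that Theorem 2 applies and that $k\le s/2$. Condition on an encoder satisfying (3) and on the test signal $\phi$. As $\mathcal N_s$ has bounded diameter, $d_{\mathcal N_s}(\phi,\phi')\le C_2\|\bar\Theta(\phi)-\bar\Theta(\phi')\|_\infty$.

For labeled sample $i$, put $d_i=d_{\mathcal N_s}(\phi_i,\phi)$ and $e_i=\|\hat\Theta(\mathbf X_i)-\bar\Theta(\phi_i)\|_\infty$. Define $e_0$ in the same way for the test sample. Let $R$ be the $k$th smallest value of $d_i+e_i$.

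Every selected neighbor satisfies $d_i\le C_2(R+2e_0+e_i)$. Hence either $d_i\le2C_2(R+2e_0)$ or $d_i\le2C_2e_i$. The average of $|\gamma(\phi_i)-\gamma(\phi)|$ over the neighbors is thus at most

$$C(R+e_0)^\alpha+\frac Lk\sum_{i=1}^sV_i,\qquad V_i=d_i^\alpha\,\mathbf 1\{d_i\le2C_2e_i\}. \tag{S4}$$

Fix an integer $q>1+\beta$, and let $u$ exceed a large constant. If $u\rho\le\operatorname{diam}\mathcal N_s$, the number of indices with $d_i+e_i\le2u\rho$ is binomial with mean at least $cu^{d_s}s\rho^{d_s}\ge2k$. Chernoff's bound gives $\mathbb P(R>2u\rho)\le e^{-cu}$.

For larger $u$, the event $R>2u\rho$ forces at least half of the $e_i$ to exceed $u\rho$. By (4) and Markov's inequality, it has probability at most $4Ne^{-u^2/2}$. Hence $\|R+e_0\|_{L^q}\le C\rho$.

By (4) and Assumption 1.3, for $1\le j\le q$,

$$\mathbb EV_i^j\le2N\,\mathbb E\big[d_i^{\alpha j}e^{-cd_i^2/\rho^2}\big]\le C\rho^{\alpha j+d_s}.$$

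Expanding the $q$th power and using $s\rho^{d_s}\ge1$ gives $\|\sum_iV_i\|_{L^q}\le Ck\rho^\alpha$. So (S4) has $L^q$ norm at most $C\rho^\alpha$.

Given the views, label noise contributes at most $Ck^{-1/2}\le C\rho^\alpha$ in $L^q$. The fraction $\hat\gamma$ of positive labels among the neighbors therefore satisfies $\|\hat\gamma-\gamma(\phi)\|_{L^q}\le C\rho^\alpha$. With $t=|\gamma(\phi)-1/2|$, Markov's inequality and the margin condition give

$$r(\hat h)-\delta\le2\,\mathbb E\big[t\min\{1,(C\rho^\alpha/t)^q\}\big]\le C\rho^{\alpha(1+\beta)}\sum_{j\ge0}2^{j(1+\beta-q)}.$$

The series converges, which completes the proof. ∎

### S2.4 Proof of Theorem 4

**Step 1: the embedding.** Let $\ell=\lfloor K/(12\cdot216^2)\rfloor$, and choose $K_*$ so that $\ell\ge\ell_0$. Take $j$ and $\Phi$ from Lemma 1. On $S^{d_s}\times S^p$, define

$$T_0(\phi,\psi)=\big(\sqrt\ell\,\psi,\ \ \phi\otimes\psi^{\otimes\ell},\ \ \Phi(\psi)\big).$$

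Along a unit-speed great circle, $\psi^{\otimes\ell}$ has speed $\sqrt\ell$ and acceleration at most $\sqrt3\,\ell$. This follows by differentiating its Gram kernel $\cos^\ell(t-t')$.

The cross term in the induced metric vanishes because $\langle\phi,d\phi\rangle=0$. The metric is therefore exactly

$$|d\phi|^2+R^2|d\psi|^2,\qquad R^2=2\ell+4(j+1)\in[2\ell,6\ell].$$

Along unit-speed geodesics of this metric, the three blocks have accelerations at most $1$, $1+\sqrt2+\sqrt3/2$ and $1$. Their sum is less than $6$.

Suppose two image points are at distance $u$. The first block gives $d_{S^p}(\psi,\psi')\le\pi u/(2\sqrt\ell)$, so $\|\psi^{\otimes\ell}-\psi'^{\otimes\ell}\|\le\pi u/2$. The second block then gives $\|\phi-\phi'\|\le(1+\pi/2)u$. The intrinsic distance is at most

$$\frac\pi2\sqrt{(1+\pi/2)^2+6}\;u\le6u .$$

By (F1), the reach is at least $1/216$.

Let $T=216\,OT_0$, where $O$ is an independent Haar orthogonal matrix. Its image has reach at least 1, and its factors are spheres of radii $216$ and $216R$. The second has Ricci curvature $(p-1)/(216R)^2\ge p/K$. Thus Assumption 1 holds.

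**Step 2: the views hide the signals.** By Lemma 2, $B_\ell^{1/100}\ge B^{c_*}$ for $c_*=1/(2400\cdot216^2)$. So Lemma 1 applies to $\Sigma$ points.

Condition on all signals and labels, and index the views by $i\le\Sigma$. Because of $O$, the law of the views is determined by the law of their Gram matrix. Up to the factor $216^2$, this matrix has entries

$$\ell\langle\psi_i,\psi_{i'}\rangle+\mathbf 1\{i=i'\}+\Xi_{ii'}+\langle\Phi(\psi_i),\Phi(\psi_{i'})\rangle ,$$

where $\Xi_{ii}=0$ and $\Xi_{ii'}=\langle\phi_i,\phi_{i'}\rangle\langle\psi_i,\psi_{i'}\rangle^\ell$ for $i\ne i'$. Only $\Xi$ depends on the signals. By Lemma 1, deleting it changes the law by at most $1/100$.

**Step 3: the risk.** Take $\gamma=1/2+c\,\mathrm{sign}(u)|u|^\alpha$, where $u$ is the first coordinate of $\phi$ and $c$ is small. This function satisfies the Hölder condition. Since $\alpha\beta\le1$,

$$P_s(|\gamma-1/2|\le t)\le C\min\{1,(t/c)^{1/\alpha}\}\le C(t/c)^\beta .$$

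After $\Xi$ is deleted, any prediction is independent of the test signal. By symmetry, its excess risk is $\mathbb E|2\gamma-1|/2$. Step 2 holds conditionally on the signals, so the actual risk, averaged over $T$, is at least $r_*=0.49\,\mathbb E|2\gamma-1|$. ∎

### S2.5 Proof of Theorem 5

It suffices to prove a lower bound for each of the two terms.

**Step 1: a twisted embedding.** Put $\ell=\max\{\ell_0,\lceil200A\rceil\}$ and take $j,\Phi$ from Lemma 1. Let $\mathcal G$ be an independent standard Gaussian tensor in $(\mathbb R^{p+1})^{\otimes\ell}$, and put

$$a(\psi)=p^{-1/2}\langle\mathcal G,\psi^{\otimes\ell}\rangle .$$

The multilinear norm of $\mathcal G$ is at most twice its maximum over a $1/(2\ell)$-net in each argument. Such a net has at most $(1+4\ell)^{p+1}$ points. The norm is therefore at most $C_\ell\sqrt p$ with probability at least $0.99$. On the complementary event, replace $a$ by zero. Then $|a|$, $\|\nabla a\|$ and $\|\nabla^2a\|$ are always at most $C_\ell$.

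For a small $b=b(\ell)>0$, define on $S^1\times S^p$

$$T_1(\theta,\psi)=\big(\psi,\ \ e^{\mathrm i(\theta+b^2a(\psi))},\ \ b\,e^{\mathrm i(\theta-a(\psi))}\psi^{\otimes\ell},\ \ b\,\Phi(\psi)\big).$$

The cross terms in $(d\theta+b^2da)^2+b^2(d\theta-da)^2$ cancel. The induced metric is the exact product $(1+b^2)d\theta^2+g_v$, where

$$g_v=R^2|d\psi|^2+(b^2+b^4)\,da^2,\qquad R^2=1+b^2(\ell+4j+4).$$

The metric $g_v$ is induced by $\psi\mapsto(R\psi,\sqrt{b^2+b^4}\,a(\psi))$. The first two derivatives of this map differ from those of the standard embedding by at most $C_\ell b$ in operator norm. For small $b$, the Gauss equation gives sectional curvature at least $1/2$. The volume density of $g_v$ is proportional to

$$w=\big(1+(b^2+b^4)\|\nabla a\|^2/R^2\big)^{1/2}\in[1,2].$$

Likewise, $T_1$ is within $C_\ell b$ of $(\psi,e^{\mathrm i\theta},0,0)$ in $C^2$. Applying (F1) with the standard product metric and $a_1=a_2=2$ gives reach at least $1/8$.

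Scale by $8$, append $d_s-1$ unit circles in separate coordinates, and apply an independent Haar rotation. The reach is now at least 1, and the nuisance Ricci curvature is at least $(p-1)/128\ge p/256$. With uniform $P_s$, Assumption 1 holds.

**Step 2: the twist acts as independent noise.** Condition on all signals and labels. We modify the experiment four times. For large $p$, each modification changes the law by at most $1/100$.

1. Generate the nuisance variables by rejection sampling from $\Sigma'=200\Sigma$ uniform proposals on $S^p$, with acceptance probability $\min(w,2)/2$. If fewer than $\Sigma$ are accepted, use the first $\Sigma$ proposals. By Markov's inequality, this happens with probability at most $1/100$.

2. Delete the off-diagonal contribution of the third block of $T_1$ from the Gram matrix. Lemma 1 applies to the proposals, because $\Sigma'\le B_\ell^{1/100}$ and acceptance is independent of $\Phi$. The angles $\theta$ now enter the views only through $\theta+b^2a(\psi_i)$ modulo $2\pi$.

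3. Undo the truncation of $a$.

4. At the proposals, replace the values $\sqrt p\,a(\psi_i)$ and the orthonormal coordinates of $\sqrt{p/\ell}\,\nabla a(\psi_i)$ by independent standard Gaussians.

To justify the last modification, condition on the proposals and differentiate the covariance kernel $\langle\psi,\psi'\rangle^\ell$. The covariance matrix $S$ of these variables has identity diagonal blocks. Its entries between different proposals are at most $\ell|\langle\psi_i,\psi_{i'}\rangle|^{\ell-2}$ in absolute value. By Lemma 2,

$$\mathbb E\|S-I\|_F^2\le\Sigma'^2(p+1)^2\ell^2B_{\ell-2}^{-1/2}\longrightarrow0,$$

and (F4) applies.

Acceptance depends on $a$ only through its gradients. In the modified experiment, the values of $a$ at the retained points are therefore independent $N(0,1/p)$ variables. The test angle enters only through $\theta+b^2p^{-1/2}z_i$, $i\le n$, with independent standard Gaussian $z_i$.

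Put $\rho=b^2/(2\sqrt{pn})$. By (F4), changing the test angle from $\theta$ to $\theta+\rho$ changes the modified law by at most $1/4$. It changes the original law by at most $1/4+8/100<1/2$.

**Step 3: the representation term.** Let $q=\lfloor\rho^{\alpha\beta-1}\rfloor\ge1$. Put $u(\theta)=\rho\sin(\pi\theta/\rho)$ on $[0,2q\rho]$, and $u=0$ elsewhere. Take $\gamma=1/2+c\,\mathrm{sign}(u)|u|^\alpha$. The Hölder condition holds for small $c$, and

$$P_s(0<|\gamma-1/2|\le t)\le C\rho^{\alpha\beta}\min\{1,(t/c)^{1/\alpha}/\rho\}\le C(t/c)^\beta. \tag{S5}$$

Within each period, pair $\theta$ with $\theta+\rho$. These angles have opposite Bayes labels and the same value of $|2\gamma-1|$. By Step 2, their two error probabilities sum to at least $1/2$. The average excess risk is thus at least

$$\tfrac14\,\mathbb E|2\gamma-1|\ge c\rho^{\alpha(1+\beta)}=c_A(pn)^{-\alpha(1+\beta)/2}.$$

**Step 4: the label term.** This part follows the standard argument of Audibert and Tsybakov (2007). Let $\mathcal M$ be the standard product of $d_s$ unit circles and $S^p$, and now put $\rho=s^{-1/(2\alpha+d_s)}$.

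Choose $\lfloor\rho^{\alpha\beta-d_s}\rfloor$ disjoint cubes of side $\rho$ in the torus. On each cube, set $\gamma=1/2\pm c\,\mathrm{dist}(\phi,\partial\,\text{cube})^\alpha$, with independent random signs. Set $\gamma=1/2$ elsewhere. The Hölder condition and (S5) hold.

Flipping one sign changes the law of the data by at most $Cc^2s\rho^{2\alpha+d_s}=Cc^2$ in Kullback–Leibler divergence. For small $c$, the prediction at any point of that cube is wrong with average probability at least $1/4$. Summing over the cubes gives excess risk at least a constant times $\rho^{\alpha(1+\beta)}$. ∎

### S2.6 Proof of Corollary 1

In Theorem 3, take $\delta$ to be a small constant, $m$ and $s$ to be large constants, and $n=\lceil CQ^2K^3\rceil$. This gives $\Sigma^*\le CQ^2K^3$.

Part (a) follows from Theorems 1(a) and 4, since $K\le B$. Part (b) follows from Theorems 1(b) and 4, since $B\ge(1+p)^{\log K}$ by Lemma 2.

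For part (c), use the generator of Theorem 1(b) with $\delta=s^{-(1+\beta)}$. Since $\log s\le A\log p$, condition (2) holds for large $p$. Theorems 3 and 5 then give the two bounds. ∎

### S2.7 Technical Lemmas and Proofs

**Lemma 1.** *There is an absolute constant $\ell_0$ such that the following holds for $p\ge2$ and $\ell\ge\ell_0$. There are an integer $1\le j<\ell$ and a random smooth map $\Phi$ from $S^p$ into a Euclidean space with these properties.*

*(i) The induced metric is always $4(j+1)|d\psi|^2$, and $\|\Phi''\|\le4(j+2)$ along unit-speed great circles.*

*(ii) Let $\psi_1,\dots,\psi_\Sigma$ be independent and uniform, with $\Sigma\le B_\ell^{1/100}$. Let $\mathcal H$ be a $\sigma$-field that contains them and is independent of $\Phi$. Let $\Xi$ be an $\mathcal H$-measurable symmetric matrix with zero diagonal and $|\Xi_{ii'}|\le|\langle\psi_i,\psi_{i'}\rangle|^\ell$. If $\Gamma$ is the Gram matrix of the $\Phi(\psi_i)$, then the conditional laws of $\Gamma$ and $\Gamma+\Xi$ given $\mathcal H$ have expected total variation distance at most $1/100$.*

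*Proof.* Let $j$ be the largest integer with $B_j\le B_\ell^{1/8}$. By Lemma 2, if $\ell\ge e^8$, then $j\ge1$ and $B_j\ge B_\ell^{1/16}$.

The space of symmetric $j$-tensors on $\mathbb R^{p+1}$ has dimension $B_j$. On this space, let $G=(Z+Z^\top)/(8\sqrt{B_j})$, where $Z$ is a standard Gaussian matrix. Replace $G$ by zero if $\|G\|>1$, which has probability at most $e^{-2B_j}$. Define

$$\Phi(\psi)=\Big((1,\psi\otimes\psi)\otimes(I+G)^{1/2}\psi^{\otimes j},\ \ \sqrt2\,\psi\otimes(I-G)^{1/2}\psi^{\otimes j}\Big).$$

With $c=\langle\psi,\psi'\rangle$, direct expansion gives

$$\langle\Phi(\psi),\Phi(\psi')\rangle=(1+c)^2c^j+(1-c)^2\langle\psi^{\otimes j},G\psi'^{\otimes j}\rangle. \tag{S6}$$

Along a great circle, $c=\cos(t-t')$, and the random term vanishes to fourth order at $t=t'$. Applying $\partial_t\partial_{t'}$ and $\partial_t^2\partial_{t'}^2$ there gives

$$\|\Phi'\|^2=4(j+1),\qquad\|\Phi''\|^2\le12(j+2)^2+6 .$$

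This proves (i).

For (ii), use the untruncated $G$ in (S6), at a cost of $2e^{-2B_j}$. Write $c_{ii'}=\langle\psi_i,\psi_{i'}\rangle$. Let $V$ have columns $v_i=\psi_i^{\otimes j}$, and put $\Lambda=V^\top V=(c_{ii'}^j)$. By Lemma 2 and Markov's inequality, $\|\Lambda-I\|_F\le1/2$ except with probability $4\Sigma^2B_j^{-1/2}$.

On that event, $\|\Lambda^{-1}\|\le2$. Bernoulli's inequality also gives $1-c_{ii'}\ge1/(2j)$ for $i\ne i'$. Put

$$\tilde\Xi_{ii'}=\frac{\Xi_{ii'}}{(1-c_{ii'})^2}\ \ (i\ne i'),\qquad\tilde\Xi_{ii}=0,\qquad S=V\Lambda^{-1}\tilde\Xi\Lambda^{-1}V^\top .$$

Then $v_i^\top Sv_{i'}=\tilde\Xi_{ii'}$ and $\|S\|_F\le2\|\tilde\Xi\|_F\le8j^2\|\Xi\|_F$.

By (S6), replacing $G$ by $G+S$ adds exactly $\Xi$ to $\Gamma$. This replacement shifts $Z$ by $4\sqrt{B_j}\,S$. By (F4), it costs at most $16j^2\sqrt{B_j}\,\|\Xi\|_F$ in total variation.

Lemma 2 gives $\mathbb E\|\Xi\|_F\le\Sigma B_\ell^{-1/4}$ and $j^2\le2B_j$. The total cost is therefore at most

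$$2e^{-2B_j}+4\Sigma^2B_j^{-1/2}+32\Sigma B_j^{3/2}B_\ell^{-1/4}\le2e^{-2B_\ell^{1/16}}+4B_\ell^{\frac1{50}-\frac1{32}}+32B_\ell^{\frac1{100}-\frac1{16}} .$$

Since $B_\ell\ge\ell$, this is below $1/100$ once $\ell$ exceeds an absolute constant. ∎

**Lemma 2.** *For $p\ge2$ and $j\ge1$,*

$$B_{j+1}\le B_j^2,\qquad j^2\le2B_j,\qquad B_j\ge(1+p)^{\log j},\qquad B_j\ge B_K^{j/K}\ \ (j\le K).$$

*Independent uniform points on $S^p$ satisfy $\mathbb E\langle\psi,\psi'\rangle^{2j}\le B_j^{-1/2}$.*

*Proof.* We have $B_j=\prod_{i=1}^j(1+p/i)$. The factors decrease, which gives the first and fourth inequalities. The second follows from $B_j\ge\binom{j+2}2$, and the third from $1+p/i\ge(1+p)^{1/i}$. Finally,

$$\mathbb E\langle\psi,\psi'\rangle^{2j}=\prod_{i=1}^j\Big(1+\frac p{2i-1}\Big)^{-1},$$

and $(1+p/(2i))^2\ge1+p/i$. ∎

**Lemma 3.** *Let $f$ be 1-Lipschitz on $\mathbb R^D$, and let $g(x)=\min_y\{f(y)+4\|x-y\|^2\}$. Let $c:[-1/4,1/4]\to\mathbb R^D$ have unit speed and $\|c''\|\le1$. Put $e=1/2-f(c(1/4))+f(c(-1/4))$. Then*

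$$(g\circ c)'(t)\ge\frac12-\frac1{512}-16e\qquad\text{for almost every }|t|\le\frac18 .$$

*Proof.* Put $\lambda=1/8$, $x=c(t)$ and $x_\pm=c(t\pm\lambda)$. Let $y$ attain the minimum defining $g(x)$, and put $v=(x-y)/\lambda$ and $w=(x_+-x)/\lambda$.

The function $f(y)+4\|\cdot-y\|^2$ touches $g$ from above at $x$. Hence $(g\circ c)'(t)=\langle v,c'(t)\rangle$ wherever the derivative exists.

The Lipschitz property and the minimality of $y$ give

$$f(x_+)-f(x_-)\ge2\lambda-e,\qquad f(x_+)\le f(y)+\lambda\|w+v\|,\qquad f(y)+\frac\lambda2\|v\|^2\le f(x_-)+\frac\lambda2 .$$

Combine these with $\|w+v\|\le1+\|w+v\|^2/4$ and $\|w\|\le1$ to obtain

$$\langle w,v\rangle\ge\frac12+\frac{\|v\|^2}2-\frac{2e}\lambda .$$

Since $\|w-c'(t)\|\le\lambda/2$, we conclude that $\langle v,c'(t)\rangle\ge1/2-\lambda^2/8-2e/\lambda$. ∎
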